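\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pa}{\mathsf{a}}
\newcommand{\pc}{\mathsf{c}}
\newcommand{\Ha}{\mathcal{H}}

\begin{document}

\title{Delay Near Feedback Capacity for AGN Channels Driven by Stable and Unstable Autoregressive Moving Average Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bits arrive at the encoder of an additive Gaussian noise (AGN) channel with noiseless feedback, at a rate equal to the feedback capacity $C$ at power $\kappa$. We ask how long they must wait if the expected average power may be $\kappa+\eps$ and the bit error rate $\eps$. The noise is autoregressive moving average (ARMA) of any order, stable or unstable, with known initial state and no pole on the unit circle. The answer changes at the power $\kappa_0$ above which an optimal input can have a nonzero innovations part; $\kappa_0=\infty$ for stable colored noise.
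(i) For $\kappa<\kappa_0$ we find the optimal limiting distribution of the delay over all codes, with bits released in any order. If $r_1,\ldots,r_k$ are the growth rates of the optimal Schalkwijk--Kailath scheme, a fraction $r_j/C$ of the bits waits $\log(1/\eps)/(2r_j)$. The least mean delay is $(k/(2C)+o(1))\log(1/\eps)$.
(ii) For first-order noise and $\kappa<\kappa_0$, the least hard deadline is $(3/(2C)+o(1))\log(1/\eps)$. Consequently, at rate exactly equal to capacity, the optimal error exponent in the delay is $2C/3$.
(iii) For $\kappa>\kappa_0$, codes with shared randomness deliver any fixed fraction less than one of the bits within delay $O(\log\log(1/\eps))$.
\end{abstract}

\section{Introduction}

We study the AGN channel with noiseless feedback
\begin{equation}
Y_t=X_t+V_t,\qquad \pc(z)V_t=\pa(z)W_t,\qquad t=1,2,\ldots, \label{channel}
\end{equation}
where $z$ is the unit delay and the $W_t$ are independent $N(0,1)$ random variables. The real polynomials $\pa,\pc$ are coprime, $\pa(0)=\pc(0)=1$, and $\pc$ has no zero on the unit circle. Their larger degree $p$ is the \emph{order} of the noise. Either may vanish inside the unit disc, so unstable poles and unstable zeros are allowed. The initial state is known to both terminals, so we take all signals to be zero for $t\le0$. The first-order case is
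\begin{equation}
\text{ARMA}(a,c):\qquad V_t=cV_{t-1}+W_t-aW_{t-1},\qquad c\ne a,\quad |c|\ne1 .
\end{equation}
Logarithms are natural, and $C=C(\kappa)$ is the feedback capacity at power $\kappa>0$.

A Gaussian input of this channel is the sum of a linear function of the past noise and an independent \emph{innovations part}. For stable colored noise the optimal innovations part is zero. The optimal time-invariant input then has no component through which new data can enter. Block codes avoid the difficulty by loading the whole message at the start, which a stream of data cannot do. This paper has two aims.

1) To determine what a zero innovations part costs a stream. The cost is delay, and we compute it asymptotically, with exact constants.

2) To show that, for almost all bits, this cost disappears when the noise is unstable enough for a nonzero innovations part to be optimal.

\subsection{Literature Review}

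3) \emph{Feedback Capacity for Stable Noise.} Cover and Pombra \cite{cp} gave the finite-block characterization, Yang, Kav\v{c}i\'c and Tatikonda \cite{ykt} its state-space form, and Kim \cite{kim} a stationary variational formula. Derpich and {\O}stergaard \cite{do} found a gap in Kim's removal of the innovations part. It was closed by Fay and Sabag \cite{fs} and by Su, Xu and Han \cite{sxh}. Capacity is achieved by a multidimensional Schalkwijk--Kailath (SK) scheme \cite{sk}, whose rate is the sum of its growth rates; see Elia \cite{elia}, \cite{fs}, and Su and Han \cite{sh}. In these schemes the message is available in advance.

4) \emph{Time-Invariant Inputs and Unstable Noise.} Louka, Kourtellaris and Charalambous \cite{lkc} required time-invariant inputs to satisfy a stabilizability condition, which excludes the zero-innovations solution. For ARMA$(a,c)$ noise with $|c|>1$ and large power they obtained a closed-form rate with a positive innovations variance. Sabag, Kostina and Hassibi \cite{skh} expressed the capacity for state-space noise, stable or not, as a convex program, and observed numerically a transition from zero to positive innovations. The distinction drawn in \cite{lkc} is the starting point of the present paper.

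5) \emph{Streaming and Delay.} Sahai and Mitter \cite[Theorem~3.6]{sm} embedded a bit stream in the state of an unstable plant. For white noise and every fixed rate below capacity, they obtained an error probability doubly exponentially small in the delay. Exponents in the delay for discrete memoryless channels with feedback are studied in \cite{sahai,gk}, and streaming near capacity without feedback in \cite{ltk}. Berry and Gallager \cite{bg} studied excess power against delay on fading channels. We know of no earlier determination of the delay needed near the feedback capacity of a Gaussian channel with memory.

\subsection{Main Problem: Summary of Results and Comparisons}

Independent uniform bits $\beta_1,\beta_2,\ldots$ arrive at rate $C$; bit $\beta_i$ arrives at time $t_i=\lceil i\log2/C\rceil$. Let $M_t$ be the string of bits that have arrived by time $t$. The terminals may share randomness $Y_0$, independent of the bits and the noise, and $Y^t=(Y_0,\ldots,Y_t)$. The input $X_t$ is an arbitrary function of $(M_t,Y^{t-1})$. The decoder releases an estimate $\hat\beta_i$, computed from the outputs seen so far, at a stopping time $t_i+D_i\ge t_i$ of the outputs. Bits need not be released in order. Put
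\[
p_i=\Prob(\hat\beta_i\ne\beta_i),\qquad
\langle u_i\rangle=\limsup_{n\to\infty}\frac1n\sum_{i=1}^nu_i,\qquad
\tau(d)=\big\langle \Prob(D_i\ge d)\big\rangle .
\]

\begin{definition}
An \emph{$\eps$-code} is a code with $\langle\E X_t^2\rangle\le\kappa+\eps$, $\langle p_i\rangle\le\eps$ and $\lim_{d\to\infty}\tau(d)=0$. Its \emph{mean delay} is $\langle\E D_i\rangle$. It has \emph{deadline} $d$ if $D_i\le d$ for all $i$.
\end{definition}

\begin{problem}\label{prob}
Let $\eps\to0$ and write $L=\log(1/\eps)$.\\
(a) What are the best delay distribution $\tau$ and the least mean delay $\bar d(\eps)$ of an $\eps$-code?\\
(b) What is the least deadline $d^*(\eps)$?\\
(c) How do the answers depend on the innovations part of the optimal input?
\end{problem}

The threshold $\kappa_0$ is defined in (\ref{kappa0}). Below it the optimal input has growth rates $0<r_1\le\cdots\le r_k$ with sum $C$. Theorem~\ref{thm:profile} answers (a) for $\kappa<\kappa_0$: the best limit of $\tau(xL)$ is the staircase
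\begin{equation}
\Phi(x)=\frac1C\sum_{j:\;2r_jx<1}r_j,\qquad\text{and}\qquad
\bar d(\eps)=\Big(\frac{k}{2C}+o(1)\Big)L. \label{profile}
\end{equation}
Capacity sees only the sum of the $r_j$. By (\ref{profile}), each $r_j$, and the order $k$ of the SK scheme, is an operational invariant of the channel that constrains nonlinear codes too.

Theorem~\ref{thm:deadline} answers (b) for first-order noise and $\kappa<\kappa_0$, and gives bounds for higher orders. Theorem~\ref{thm:flex} addresses (c). Below $\kappa_0$ no positive fraction of the bits can be delivered in time $o(L)$, whereas above $\kappa_0$ almost all of them can. For first-order noise, $\kappa_0$ is the power at which the innovations variance computed in \cite{lkc} vanishes (Remark~\ref{rem:first}).

The mechanism is as follows. Below $\kappa_0$, every $\eps$-code must stay within about $\sqrt\eps$ of an input that ignores the message. Mode $j$ needs $L/(2r_j)$ steps to amplify so small a perturbation. With one mode, the probability that the receiver is still near a decision boundary then decays no faster than $e^{-Ct}$, which costs a further $L/C$ steps.

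\section{Characterization of Delay Near Feedback Capacity}

Throughout, $\eps$ is small and $K$ denotes positive constants that do not depend on $\eps$ or on the code. Integrals of functions of $z$ are over the unit circle with normalized measure, and $\Ha^2,\Ha^\infty$ are the Hardy spaces of the disc, with real coefficients. A \emph{stable filter} is a real rational function analytic on the closed disc. We write $\mathsf H$, $h$ and $h_b$ for discrete, differential and binary entropy.

\subsection{Optimal Channel Inputs and the Two Regimes}

Let $H=\pa/\pc$, as a function on the circle. An input $GW$, $G\in z\Ha^2$, plus an innovations part with spectrum $S-|G+H|^2$ leads to
\begin{equation}
C(\kappa)=\sup\Big\{\frac12\int\log\big(|\pc|^2S\big):\ G\in z\Ha^2,\ S\ge|G+H|^2,\ \int\big(|G|^2+S-|G+H|^2\big)\le\kappa\Big\}. \label{var}
\end{equation}
For stable poles and zeros this is Kim's formula \cite{kim}. Our proofs use (\ref{var}) as the definition of $C$ and rely on no earlier coding theorem; see Remark~\ref{rem:cap}.

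Call the noise \emph{fully unstable} if all Fourier coefficients of $H$ with positive index vanish. This means that all zeros of $\pc$ lie in the open disc and $\deg\pa\le\deg\pc$; it includes $H=1$. Define
\begin{equation}
\kappa_0=\inf_{G\in z\Ha^\infty}\|G+H\|_\infty^2-\|H\|_2^2\quad\text{for fully unstable noise},\qquad \kappa_0=\infty\quad\text{otherwise}. \label{kappa0}
\end{equation}

For stable poles and zeros the next lemma is essentially known \cite{kim,sxh,sh}. The trigonometric polynomial in its proof is that of \cite[Proposition~2.3]{sxh}.

\begin{lemma}\label{lem:opt}
Let $0<\kappa<\kappa_0$. There are $\mu>0$, a stable filter $G$ with $G(0)=0$ and $\|G\|_2^2=\kappa$, a real polynomial $O$ without zeros in the closed disc, and a real Blaschke product $B$ with zeros $z_1,\ldots,z_k$, $1\le k\le p$, such that:\\
(i) $\pc G+\pa=BO$, $B(0)=e^{-C}$, and $\pc(z_j)\ne0$ for all $j$;\\
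(ii) $\Gamma=\mu\bar G-\pc\bar B/O$ belongs to $\Ha^2$;\\
(iii) $\mu-|\pc/O|^2=|\varrho|^2$ on the circle, for a stable filter $\varrho$ without zeros in the open disc. If $k=p$, then $\varrho$ has no zero on the circle.
\end{lemma}

\begin{proof}
The power in (\ref{var}) equals $\int(S-2\,\mathrm{Re}\,G\bar H-|H|^2)$, which is affine in $(G,S)$. So the problem is convex. Also $C(\kappa)$ is concave and strictly increasing, and $C(\kappa)>\int\log|\pa|\ge0$. A maximizing sequence is bounded in $L^2\times L^1$. After passing to convex combinations (Mazur, Koml\'os), $G$ converges in $L^2$ and $S$ almost everywhere. By Fatou's lemma and the uniform integrability of $\log^+S$, the limit is a maximizer. It has power $\kappa$, and for some $\mu>0$ it maximizes $\int\log S$ minus $\mu$ times the power.

Put $F=G+H$. Pointwise maximization gives $S=\max(|F|^2,1/\mu)$. The function $u\mapsto\min_{v\ge u}(\mu v-\log v)$ has the bounded continuous derivative $(\mu-1/u)^+$. Hence, with $\omega=\mu-1/S\ge0$, variation of $G$ gives $\Gamma:=\omega\bar F-\mu\bar H\in\Ha^2$. Let $T=\omega|\pc F|^2=|\pc|^2(\mu S-1)$. Then
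\begin{equation}
z^pT=\big[z^p(\mu\bar\pa+\bar\pc\,\Gamma)\big]\,\big[\pc G+\pa\big] \label{fact}
\end{equation}
is a product of two functions in $\Ha^2$. Since $T$ is real, it is a trigonometric polynomial of degree at most $p$.

If $T=0$, then $\omega=0$. In that case $\bar H\in\Ha^2$, $\kappa=1/\mu-\|H\|_2^2$ and $|F|^2\le1/\mu$, so $\kappa\ge\kappa_0$. Therefore $T\ne0$. It follows that $S=|F|^2$ almost everywhere and $\|G\|_2^2=\kappa$.

By the Fej\'er--Riesz theorem, $|\pc F|^2=(|\pc|^2+T)/\mu=|O|^2$, with $O$ as stated and $O(0)=e^C$. Thus $B=(\pc G+\pa)/O$ is inner, and $B(0)=e^{-C}\in(0,1)$. By (\ref{fact}) it divides the inner factor of the polynomial $z^pT$. So $B$ is a nonconstant finite Blaschke product with nonzero zeros, and $G$ is rational. The polynomial $z^pT$ has at most $2p$ nonzero zeros, symmetric under $z\mapsto1/\bar z$. Hence $k\le p$, and none lies on the circle if $k=p$. Coprimality gives $\pc(z_j)\neq0$. Finally $\omega\bar F=\mu\bar F-1/F$ gives (ii), and factoring $\omega=T/|O|^2$ gives (iii).
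\end{proof}

The \emph{growth rates} are $r_j=-\log|z_j|$, listed in increasing order. By (i) their sum is $C$. For $p=1$ we have $k=1$ and $r_1=C$.

\begin{remark}\label{rem:first}
For ARMA$(a,c)$ noise, $\kappa_0=\infty$ if $|c|<1$. If $|c|>1$, then $(1-cz)(G+H)/(c-z)$ ranges over the $f\in\Ha^\infty$ with $f(0)=1/c$ and $f(1/c)=w:=(c-a)/(c^2-1)$. By Pick's theorem the least value of $\|f\|_\infty^2$ is the larger root $\nu$ of $(c^2\nu-1)(\nu-w^2)=(c^2-1)(\nu-w/c)^2$. Since $\|H\|_2^2=(1+a^2-2a/c)/(c^2-1)$, it follows that $\kappa_0$ is the larger root of
\[
c^2(c^2-1)^3\kappa^2+c(c^2-1)(2a-c+a^2c^3-2a^2c)\kappa-(a-c)^2(1-ac)^2=0 .
\]
The left side is the numerator of the innovations variance $K_Z^{\infty,*}$ in \cite[Theorem~II.4]{lkc}, although the constant $\kappa_{min}$ printed there differs from this root. For $a=0$, $\kappa_0=(1+\sqrt{4c^2-3})/(2(c^2-1)^2)$.
\end{remark}

\subsection{Information Inequalities for Arbitrary Codes}

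Let $\kappa<\kappa_0$. For any code define the deviation $U$ from the optimal input, and the whitened output $J$, by
\begin{equation}
U=X-GW,\qquad \hat U=(\pc/O)U,\qquad J=(\pc/O)Y=BW+\hat U. \label{J}
\end{equation}
The vectors $(J_1,\ldots,J_t)$ and $(Y_1,\ldots,Y_t)$ determine each other, and $(M_t,Y^t)$ determines $W^t$ and $U^t$. Let $\delta_t$ be the expected relative entropy of the law of $J_t$ given $Y^{t-1}$ with respect to $N(0,1)$.

\begin{lemma}\label{lem:info}
Every $\eps$-code satisfies $\langle h_b(p_i)\rangle\le K\eps L$,
\begin{equation}
\sum_{t\le n}I(M_{t-d};Y_t\,|\,Y^{t-1})\le\sum_{i:\,t_i\le n}\big[\Prob(D_i\ge d)\log2+h_b(p_i)\big]\qquad(n,d\ge1), \label{flow}
\end{equation}
and
\begin{equation}
\big\langle\delta_t+\E(\varrho U)_t^2\big\rangle\le K\eps L. \label{rigid}
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from the concavity of $h_b$. Conditioning on the error indicator of bit $i$ gives
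\begin{equation}
\mathsf H(\beta_i|Y^s)\le\Prob(t_i+D_i>s)\log2+h_b(p_i). \label{fano}
\end{equation}
Moreover,
\[
I(M_{t-d};Y_t|Y^{t-1})\le \mathsf H(M_{t-1-d}|Y^{t-1})-\mathsf H(M_{t-d}|Y^t)+\sum_{i:\,t_i=t-d}\mathsf H(\beta_i|Y^{t-1}).
\]
Summing over $t$ and using (\ref{fano}) proves (\ref{flow}). Since $\tau(d)\to0$, (\ref{fano}) also gives $\liminf_n I(M_n;Y^n)/n\ge C-K\eps L$.

Now $J_t$ is $e^{-C}W_t$ plus a function of $(M_t,Y^{t-1})$. Hence
\begin{equation}
I(M_n;Y^n)=nC+\frac12\sum_{t\le n}(\E J_t^2-1)-\sum_{t\le n}\delta_t. \label{MI}
\end{equation}
Substitute (\ref{J}) in $\sum_{t\le n}\E(J_t^2-\mu X_t^2)$. There are three kinds of terms.
\begin{itemize}
\item The terms quadratic in $W$ sum to $n(1-\mu\kappa)$, up to a bounded quantity.
\item The terms quadratic in $U$ sum to at most $-\sum_{t\le n}\E(\varrho U)_t^2$. This follows from Lemma~\ref{lem:opt}(iii) and Parseval's identity, applied to $U$ truncated at time $n$.
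\item The cross terms are $2\sum_{t\le n}\E\,U_t\big[\sum_{j=0}^{n-t}e_j(BW)_{t+j}-\mu(GW)_t\big]$, where $\pc/O=\sum_je_jz^j$. With the inner sum extended to infinity, the bracket is the filter $-\bar\Gamma$ applied to $W$. By Lemma~\ref{lem:opt}(ii) it then involves only $W_t,W_{t+1},\ldots$, so it is independent of $U_t$. The extension is geometrically small in $n-t$, and $\langle\E U_t^2\rangle<\infty$. By Cauchy--Schwarz the cross terms are $o(n)$.
\end{itemize}
Together with (\ref{MI}), this yields
\begin{equation}
\sum_{t\le n}\Big(\delta_t+\frac12\E(\varrho U)_t^2\Big)\le nC-I(M_n;Y^n)+\frac\mu2\sum_{t\le n}(\E X_t^2-\kappa)+o(n), \label{gap}
\end{equation}
and (\ref{rigid}) follows.
\end{proof}

\subsection{Closed-Form Formulas of the Delay Distribution}

The next theorem answers Problem~\ref{prob}(a) below the threshold. Its direct part uses the idea of Sahai and Mitter \cite{sm} of driving an unstable system by small message-dependent disturbances. We use plain binary expansions in place of their Cantor sets, so that no rate is lost.

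\begin{theorem}[Optimal delay distribution]\label{thm:profile}
Let $0<\kappa<\kappa_0$, and let $\Phi$ be as in (\ref{profile}).\\
(a) Every family of $\eps$-codes satisfies $\liminf_{\eps\to0}\tau(xL)\ge\Phi(x)$ for all $x>0$.\\
(b) There are $\eps$-codes without shared randomness such that $\tau(xL)\to\Phi(x)$ at every continuity point of $\Phi$. They have deadline $(3/(2r_1)+o(1))L$.\\
(c) The least mean delay is $\bar d(\eps)=(k/(2C)+o(1))L$.
\end{theorem}

\begin{proof}[Proof of (a)]
Fix $x$ and put $d=\lceil xL\rceil$. Let $z_1,\ldots,z_m$ be the zeros with $2r_jx<1$; we may assume $m\ge1$. Let $A$ be the real companion matrix of $\prod_{j\le m}(z-z_j)$, and let $b$ be a cyclic vector of $A$. Then $B(A)=0$ by the Cayley--Hamilton theorem, $\varrho(A)$ is invertible, and $|\det A|=e^{-C\Phi(x)}$.

For a sequence $u$ put $\Theta_t(u)=\sum_{j\ge0}A^jb\,u_{t+j}$. For a stable filter $f$, the difference $\Theta_t(fu)-f(A)\Theta_t(u)$ is a linear function of $u^{t-1}$. Write $\Theta_t=\Theta_t(J)$. By (\ref{J}),
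\[
\Theta_t=\vartheta_t+(\pc/O)(A)\,\varrho(A)^{-1}\,\Theta_t(\varrho U),
\]
where $\vartheta_t$ is a function of $(M_{t-1},Y^{t-1})$. Thus $\langle\E|\Theta_t-\vartheta_t|^2\rangle\le K\eps L$ by (\ref{rigid}). The power constraint gives $\langle\E|\Theta_t|^2\rangle\le K$.

For $t>d$ define
\[
\tilde\vartheta_t=A^{-d}\Big(\vartheta_{t-d}-\sum_{j<d}A^jbJ_{t-d+j}\Big).
\]
It is a function of $(M_{t-d},Y^{t-1})$, and $\Theta_t-\tilde\vartheta_t=A^{-d}(\Theta_{t-d}-\vartheta_{t-d})$. Since $2r_mx<1$,
\begin{equation}
\big\langle\E|\Theta_t-\tilde\vartheta_t|^2\big\rangle\le K\|A^{-d}\|^2\eps L\longrightarrow0\qquad(\eps\to0). \label{predict}
\end{equation}
So bits that are $d$ steps old predict a linear statistic of the future outputs. We now convert this into a lower bound on information.

Fix $n\ge m$ and let $\Upsilon_t=\sum_{j<n}A^jbJ_{t+j}=\Theta_t-A^n\Theta_{t+n}$. Then
\[
\sum_{j<n}I(M_{t+j-d};Y_{t+j}|Y^{t+j-1})\ge I(M_{t-d};\Upsilon_t|Y^{t-1})\ge h(\Upsilon_t|Y^{t-1})-h(\Upsilon_t-\tilde\vartheta_t).
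\]
If $J$ were standard white noise, $\Upsilon_t$ would be Gaussian with covariance at least $\sum_{j<m}A^jb(A^jb)^T\succ0$, so its density would be bounded uniformly in $n$. Data processing for relative entropy therefore gives $h(\Upsilon_t|Y^{t-1})\ge-K-\sum_{j<n}\delta_{t+j}$. Next,
\[
\Upsilon_t-\tilde\vartheta_t=A^n\big[A^{-n}(\Theta_t-\tilde\vartheta_t)-\Theta_{t+n}\big],
\]
and every random vector $v\in\mathbb R^m$ has $h(v)\le\frac m2\log2\pi+\frac12\E|v|^2$. Hence
\[
h(\Upsilon_t-\tilde\vartheta_t)\le-nC\Phi(x)+K+\|A^{-n}\|^2\,\E|\Theta_t-\tilde\vartheta_t|^2+\E|\Theta_{t+n}|^2 .
\]
Let $\underline\tau\le\tau$ be defined as $\tau$, with a lower limit in place of the upper limit. Average over $t$ and use (\ref{flow}), (\ref{rigid}) and (\ref{predict}). This gives $\liminf_{\eps\to0}\underline\tau(xL)\ge\Phi(x)-K/n$, with $K$ independent of $n$. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of (b)]
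Now let $A$ be the companion matrix of all $k$ zeros, and let $b$ be a cyclic vector.

\emph{Step 1: conveying an unstable state.} Let $\eta_t=A^{-1}\eta_{t-1}+\zeta_t$, $\eta_0=0$, where $\zeta_t\in\mathbb R^k$ is a uniformly bounded function of $M_t$, chosen in Step 2. The pair $(A^{-1},b)$ is controllable, so $A^{-1}-b\,\ell^T$ is stable for some $\ell$. Define
\[
u_t=-\ell^T(\xi_{t-1}-\eta_{t-1}),\qquad \xi_t=A^{-1}\xi_{t-1}+bu_t,\qquad \xi_0=0 .
\]
Then $\xi_t-\eta_t$ and $u_t$ are uniformly bounded. The encoder sends
\[
X_t=(GW)_t+\Delta u_t,\qquad\Delta=\sqrt\eps/K .
\]
Since $u$ is independent of $W$, we have $\E X_t^2\le\kappa+\eps$.

For a stable filter $f=\sum_jf_jz^j$ and any sequence $v$,
\[
\sum_{s\le t}A^{s-t}b\,(fv)_s=f(A)\sum_{s\le t}A^{s-t}b\,v_s-\sum_{s\le t}\Big(\sum_{j>t-s}f_jA^{j-(t-s)}\Big)b\,v_s ,
\]
and the coefficients in the last sum are geometrically small in $t-s$. Apply this to $J=BW+\Delta(\pc/O)u$. Since $B(A)=0$, the statistic $\sum_{s\le t}A^{s-t}bJ_s$ equals $\Delta(\pc/O)(A)\xi_t$, plus a bounded vector, plus a centered Gaussian vector of bounded covariance. The matrix $(\pc/O)(A)$ is invertible by Lemma~\ref{lem:opt}(i). So at each time $t$ the receiver has an estimate $\hat\eta_t$ with
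\begin{equation}
\Prob\big(|\hat\eta_t-\eta_t|>N\big)\le\eps^2,\qquad N=K\sqrt{L/\eps}. \label{track}
\end{equation}

\emph{Step 2: embedding the bits.} In Jordan coordinates of $A^{-1}$, keeping one block from each conjugate pair, the recursion splits into chains of real or complex scalars,
\[
\eta^l_t=\lambda\eta^l_{t-1}+\eta^{l-1}_{t-1}+\zeta^l_t,\qquad l=1,\ldots,m,\qquad\eta^0=0 .
\]
Put $r=\log|\lambda|$. Split the stream into $k$ substreams, one for each real coordinate, so that a substream of this chain has received $tr/\log2$ bits by time $t$, up to a bounded error. This is possible because the $k$ rates sum to $C$. Let $v^l_t\in[0,1)$ be the number whose binary digits are the bits of coordinate $l$ received by time $t$. A complex coordinate uses two such numbers, as real and imaginary parts. Then $\zeta^l_t=\lambda^t(v^l_t-v^l_{t-1})$ is bounded, and
\begin{equation}
\lambda^{-t}\eta^l_t=v^l_t+\lambda^{-1}\sum_{s<t}\lambda^{-s}\eta^{l-1}_s. \label{chain}
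\end{equation}

\emph{Step 3: ambiguity.} Fix $t$ and a chain. Call a value of $M_t$ a \emph{rival} if its $\eta_t$ is within $2N$ of the true one. Let $g_0=\lceil r^{-1}\log N\rceil$. We define $g_0\le g_1\le\cdots\le g_m$ so that, in coordinates $1,\ldots,l$, every rival agrees with the true bits that arrived by time $t-g_l$. The number $g_l$ depends only on the true bits of these coordinates.

Given $g_{l-1}$, repeated use of (\ref{chain}) shows that the value of $v^l_t$ for any rival differs from the true one by at most $Kg_{l-1}^{\,l-1}e^{-r(t-g_{l-1})}$. Let $n$ be the largest integer such that $2^{-n}$ is at least this bound. For large $K$, $n$ does not exceed the number of digits received. The integers formed by the first $n$ digits then differ by at most one. So the first $n-\gamma_l-1$ digits agree, where $\gamma_l$ is the length of the run of equal true digits ending at position $n$. (Take the longer of the two runs for a complex coordinate, and $\gamma_l=0$ if $n\le0$.) We may therefore take
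\[
g_l=g_{l-1}+\big\lceil K\log g_{l-1}+\gamma_l\log2/r\big\rceil .
\]
Given the earlier coordinates, $\Prob(\gamma_l>j)\le2^{1-j}$. Consequently, for $0\le y\le2L$,
\begin{equation}
\Prob\big(rg_m>L/2+y+K\log L\big)\le L^Ke^{-y}. \label{runs}
\end{equation}

\emph{Step 4: decoding.} A \emph{candidate} at time $t$ is a value of $M_t$ whose $\eta_t$ is within $N$ of $\hat\eta_t$. If the true value is a candidate, all candidates are rivals. A bit of a chain with rate $r$ is released at delay $\lceil(L/2+2\sqrt L)/r\rceil$ if candidates exist at that time and all agree on it. Otherwise it is released at delay $\lceil(3L/2+2\sqrt L)/r\rceil$, according to any candidate at that later time, or arbitrarily if there is none.

By (\ref{track}) and (\ref{runs}) with $y=\sqrt L$, the second delay is used with probability $o(1)$, uniformly over the bits. With $y=L+\sqrt L$ we get $p_i\le2\eps^2+L^Ke^{-\sqrt L}\eps\le\eps$. Substream $j$ contains a fraction $r_j/C$ of the bits, and (b) follows.
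\end{proof}

\begin{proof}[Proof of (c)]
The codes of (b) have mean delay $\sum_j(r_j/C)\,L/(2r_j)+o(L)$. Every code has mean delay at least $L\int_0^\infty\underline\tau(xL)\,dx$. By the proof of (a) and Fatou's lemma, the lower limit of this integral is at least $\int_0^\infty\Phi(x)\,dx=k/(2C)$.
\end{proof}

\subsection{Deadlines and the Error Exponent at Capacity}

Problem~\ref{prob}(b) requires control of events whose probability is as small as $\eps$. We use a standard fact on lossless systems.

\begin{lemma}\label{lem:real}
A row of stable filters with Euclidean norm one on the circle has a minimal realization whose system matrix has orthonormal rows.
\end{lemma}

\begin{proof}
Drive a minimal realization by standard white noise, and choose coordinates in which the stationary state covariance is the identity. The output is standard white noise. By observability, the next state is therefore uncorrelated with the present output. Their joint covariance is the Gram matrix of the rows, and it is the identity.
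\end{proof}

\begin{theorem}[Least deadline]\label{thm:deadline}
Let $0<\kappa<\kappa_0$, and suppose that $\varrho$ has no zero on the unit circle, as is the case when $k=p$. Then
\[
\Big(\frac1{2r_1}+\frac1{r_k}-o(1)\Big)L\le d^*(\eps)\le\Big(\frac3{2r_1}+o(1)\Big)L .
\]
In particular, for every ARMA$(a,c)$ noise and $0<\kappa<\kappa_0$,
\[
d^*(\eps)=\Big(\frac3{2C}+o(1)\Big)\log\frac1\eps .
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:profile}(b). For the lower bound, apply Lemma~\ref{lem:real} to $B$:
\begin{equation}
\theta_{t+1}=A^T\theta_t+b'W_t,\qquad J_t=b^T\theta_t+e^{-C}W_t+\hat U_t,\qquad\theta_1=0. \label{forward}
\end{equation}
Here $A$ has eigenvalues $z_1,\ldots,z_k$, and $\mathrm{Cov}\,\theta_t\preceq I$. The system matrix is orthogonal, so $AA^T+bb^T=I$ and
\begin{equation}
\theta_t=A\theta_{t+1}+b(J_t-\hat U_t). \label{backward}
\end{equation}
Fix $\alpha\in(0,1)$ and an integer $N$ with $(1-\alpha)(N+2k+3)<N$. Constants may now depend on $\alpha$ and $N$. Put
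\[
\ell=\Big\lfloor\frac{(1-\alpha)L}{2r_1}\Big\rfloor,\qquad
m=\Big\lfloor\frac{(1-\alpha)L}{Nr_k}\Big\rfloor,\qquad
\sigma=\|A^{-m}\|^{-1}=\eps^{(1-\alpha)/N+o(1)} .
\]
It suffices to show that, for small $\eps$, no $\eps$-code has deadline $d=\ell+Nm-1$. Suppose one does.

\emph{Step 1: a good time window.} For a time $u>d$ and $t\ge u$, let $\mathcal G_t$ be the $\sigma$-field generated by $(M_{u-d-1},Y^{t-1})$. Let $\delta'_t$ be the (random) relative entropy of the law of $J_t$ given $\mathcal G_t$ with respect to $N(0,1)$. Then $\E\delta'_t\le\delta_t+I(M_{t-d-1};Y_t|Y^{t-1})$. Since $1/\varrho$ is a stable filter, (\ref{rigid}) gives $\langle\E\hat U_t^2\rangle\le K\eps L$. Use also (\ref{flow}) with delay $d+1$, and average over $u$. We find a time $u$, fixed from now on, with
\begin{equation}
\sum_{t=u}^{u+d}\E\big(\delta'_t+\hat U_t^2\big)+\sum_{i:\,u-d\le t_i\le u}p_i\le\eps':=K\eps L^2. \label{window}
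\end{equation}
Put $s_n=u+\ell+nm$, $\Upsilon_t=\sum_{j<m}A^jbJ_{t+j}$ and $\Sigma=I-A^m(A^m)^T$. If $J$ were standard white noise, $\Upsilon_t$ would be $N(0,\Sigma)$. Note that $\Sigma\to I$ as $\eps\to0$.

\emph{Step 2: a question that is still open at time $s_0$.} Let $v$ be a unit vector in the real invariant subspace of $A^T$ that belongs to the eigenvalues of modulus $e^{-r_1}$. Let $\theta^\circ$ be obtained by solving (\ref{backward}) forward from $\theta_u$ to time $s_0$, with $\hat U$ omitted. Define
\[
\Xi=\mathbf 1\{v^T\theta^\circ>0\},\qquad \pi_n=\Prob(\Xi=1\,|\,\mathcal G_{s_n}).
\]
The bit $\Xi$ is a function of $(M_u,Y^{s_0-1})$. By (\ref{window}), the variable $v^T(\theta_{s_0}-\theta^\circ)=\sum_{j=1}^\ell v^TA^{-j}b\,\hat U_{s_0-j}$ has mean square at most $L^Ke^{2r_1\ell}\eps'\to0$. By (\ref{backward}), $\theta_{s_0}-\Upsilon_{s_0}\to0$ in mean square. By Pinsker's inequality, the law of $\Upsilon_{s_0}$ given $\mathcal G_{s_0}$ approaches $N(0,I)$ in expected total variation. Hence $\pi_0\to1/2$ in probability.

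\emph{Step 3: the question is settled slowly.} We prove the following claim.

\emph{For each $\chi\in(0,1/2)$ there is $\chi'\in(0,1/2)$ such that, for small $\eps$, $n<N$ and $t=s_n$, the two conditions}
\[
\pi_n\in[\chi,1-\chi],\qquad \E\Big[\sum_{j<m}\big(\delta'_{t+j}+\hat U_{t+j}^2\big)\,\Big|\,\mathcal G_t\Big]\le\sigma^{2k+4}
\]
\emph{imply $\Prob\big(\pi_{n+1}\in[\chi',1-\chi']\,\big|\,\mathcal G_t\big)\ge\chi'\sigma$.}

Work conditionally on $\mathcal G_t$, and write $\mathbf J=(J_t,\ldots,J_{t+m-1})$. In the \emph{ideal law}, $(\Xi,\theta_t)$ keeps its true distribution, and $\mathbf J$ is generated from $\theta_t$ by (\ref{forward}) with $\hat U=0$ and fresh noise. Given all the bits and the past outputs, $J_{t+j}$ is Gaussian with variance $e^{-2C}$ under both laws. By (\ref{backward}), the two means differ by $\hat U_{t+j}+\sum_{i=1}^jb^TA^{-i}b\,\hat U_{t+j-i}$. Also $\sum_{i\le m}\|A^{-i}\|\le\sigma^{-1}\sum_{i\le m}\|A^{m-i}\|\le K/\sigma$. The relative entropy of the true law of $(\Xi,\mathbf J)$ with respect to the ideal one is thus at most $K\sigma^{2k+2}$. Their total variation distance is at most $K\sigma^{k+1}$.

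If $\theta_t$ were standard normal, then under the ideal law $(\mathbf J,\theta_{t+m})$ would be standard normal, with $\theta_t=\Upsilon_t+A^m\theta_{t+m}$. This identifies the ideal law given $\theta_t$. The vector $\Upsilon_t$ is $N(\Sigma\theta_t,\Sigma-\Sigma^2)$, and the remaining orthogonal component of $\mathbf J$ is independent of $(\Xi,\theta_t,\Upsilon_t)$. Moreover $\Sigma-\Sigma^2\succeq\frac12\sigma^2I$.

Let $g_i$ be the ideal density of $\Upsilon_t$ on the event $\{\Xi=i\}$, and let $g=g_0+g_1$. Each is a mixture of translates of one Gaussian density. The standard Gaussian density satisfies $|\partial_j\phi(w)|\le2\phi(w-\mathbf e_j)+2\phi(w+\mathbf e_j)$, where $\mathbf e_j$ is the $j$th unit vector. Hence
\begin{equation}
|\nabla g_i|\le(K/\sigma)\sup g. \label{lip}
\end{equation}
By Pinsker's inequality and the comparison above, $g$ is within $K\sigma^{k+1}$ in $L^1$ of the density $\phi_\Sigma$ of $N(0,\Sigma)$. By (\ref{lip}), $g\ge\frac12\sup g$ on some ball of radius $\sigma/K$. This forces $\sup g\le4$ for small $\eps$. Then $g-\phi_\Sigma$ is $(K/\sigma)$-Lipschitz with $L^1$ norm $o(\sigma^k)$, so it tends to zero uniformly.

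We can therefore choose a cube $Q$ and $\gamma\in(0,1)$, both independent of $\eps$, such that
\[
\int_Qg_i\,dw\ge\chi/2,\qquad g\ge3\gamma\ \text{ on }Q,\qquad 2\gamma|Q|\le\chi/4 .
\]
Each set $Q\cap\{g_i\ge2\gamma\}$ then has volume at least $\chi/16$. Let $E=Q\cap\{\min(g_0,g_1)\ge\gamma\}$. We show that $|E|\ge\sigma/K_\chi$, where $K_\chi$ may depend on $\chi$. We may assume $|E|\le\chi/32$. Let $f$ be $g_1-g_0$ clipped to $[-\gamma,\gamma]$. On $Q\setminus E$ it is locally constant, and it takes each of the values $\pm\gamma$ on a set of volume at least $\chi/32$. The $L^1$ Poincar\'e inequality on $Q$ and (\ref{lip}) give $1/K_\chi\le\int_Q|\nabla f|\,dw\le K|E|/\sigma$, as required.

Under the ideal law, any guess of $\Xi$ from $\mathbf J$ is wrong, with $\Upsilon_t\in E$, with probability at least $\gamma|E|$. Since $\sigma^{k+1}=o(|E|)$, the true law satisfies
\[
\E\big[\min(\pi_{n+1},1-\pi_{n+1})\,\mathbf 1\{\Upsilon_t\in E\}\big]\ge\gamma|E|/2,\qquad \Prob(\Upsilon_t\in E)\le|E| .
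\]
So $\min(\pi_{n+1},1-\pi_{n+1})\ge\gamma/4$ with probability at least $\gamma|E|/2$. This proves the claim.

\emph{Step 4: contradiction.} Let $\chi_0=1/4$, $\chi_{n+1}=\chi_n'$ and $q_n=\Prob(\pi_n\in[\chi_n,1-\chi_n])$. Step 2 gives $q_0\ge1/2$. Step 3, (\ref{window}) and Markov's inequality give $q_{n+1}\ge\chi_{n+1}\sigma(q_n-\eps'\sigma^{-2k-4})$. Hence
\[
q_N\ge\sigma^N/K-N\eps'\sigma^{-2k-3}.
\]
But $s_N=u+d+1$, and every bit of $M_u$ has been released by time $u+d$. By (\ref{window}), $\Xi$ can be guessed from $\mathcal G_{s_N}$ with error probability at most $\eps'$, so $\chi_Nq_N\le\eps'$. Thus $\sigma^{N+2k+3}\le K\eps L^2$. By the choice of $N$ this fails for small $\eps$.
\end{proof}

\begin{corollary}[Error exponent at capacity]
Consider ARMA$(a,c)$ noise and $0<\kappa<\kappa_0$. Let $e(d)$ be the infimum of $\langle p_i\rangle$ over codes of rate exactly $C(\kappa)$ with $\langle\E X_t^2\rangle\le\kappa$ and deadline $d$. Then
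\[
\lim_{d\to\infty}-\frac1d\log e(d)=\frac23\,C(\kappa).
\]
\end{corollary}

\begin{proof}
Such a code with error rate at most $\eps$ is an $\eps$-code. Conversely, take an $\eps$-code and use $Y_0$ to keep the transmitter silent with probability $\eps/\kappa$. The expected power is then at most $\kappa$, and the error rate is at most $\eps+\eps/\kappa$. Apply Theorem~\ref{thm:deadline}.
\end{proof}

\subsection{Achievable Delays of Inputs with a Nonzero Innovations Part}

Above $\kappa_0$ there is no analog of (\ref{rigid}) for the deviation $U$. The message can move the input by an amount of order one at no cost, provided that the input remains Gaussian. We place most bits in short SK frames, by a form of quantization index modulation \cite{cw}. The randomness that keeps the input Gaussian carries the other bits.

\begin{theorem}[Delay above the threshold]\label{thm:flex}
Let $\kappa>\kappa_0$. For all small $\eps$ and every $1\le d\le L$, there is an $\eps$-code with shared randomness such that
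\[
\tau(d)\le\frac{K\log\log(1/\eps)}{d}.
\]
In particular, there are $\eps$-codes with $\tau(xL)\to0$ for every $x>0$.
\end{theorem}

\begin{proof}
\emph{Step 1: a lossless system.} Put $\nu=\kappa+\|H\|_2^2$. Taking Fej\'er means in (\ref{kappa0}), we find a polynomial $G$ with $G(0)=0$ and $|G+H|^2<\nu$ on the circle. For fully unstable noise the power in (\ref{var}) is $\int S-\|H\|_2^2$. By Jensen's inequality, $S=\nu$ is optimal. Write
\[
\nu|\pc|^2=|O|^2,\qquad \nu-|G+H|^2=|q|^2,
\]
where $O$ and $q$ are stable filters with stable inverses and $O(0)=e^C$. The encoder sends $X=GW+qZ$, with $Z$ chosen below. Then
\[
J:=(\pc/O)Y=f_1W+f_2Z,\qquad f_1=(\pc G+\pa)/O,\qquad f_2=\pc q/O .
\]
We have $|f_1|^2+|f_2|^2=1$ on the circle. By coprimality, $f_1$ and $f_2$ have no common zero in the closed disc. The filter $\sqrt\nu\,\pc/O$ is all-pass, and $X_t$ is uncorrelated with the two-sided filter $H$ applied to $W$, which involves only $W_t,W_{t+1},\ldots$. So, for inputs with bounded second moments,
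\begin{equation}
\langle\E X_t^2\rangle=\nu\langle\E J_t^2\rangle-\|H\|_2^2. \label{power}
\end{equation}

Apply Lemma~\ref{lem:real} to $(f_2,f_1)$ and add one row to obtain an orthogonal matrix $\mathcal U$:
\begin{equation}
(\theta_{t+1},Z'_t,J_t)=\mathcal U(\theta_t,Z_t,W_t),\qquad\theta_t\in\mathbb R^n,\qquad\theta_1=0. \label{lossless}
\end{equation}
The encoder knows $\theta_{t+1}$ and $Z'_t$ at time $t+1$. The coefficient of $W_t$ in $J_t$ is $e^{-C}$, so we may eliminate $W_t$:
\begin{equation}
\theta_{t+1}=A_\times\theta_t+b_\times Z_t+k_\times J_t. \label{cross}
\end{equation}
The pair $(A_\times,b_\times)$ is controllable. Otherwise there are $v\ne0$ and $\lambda$ with $v^*\theta_{t+1}-v^*k_\times J_t=\lambda v^*\theta_t$ identically, and orthogonality gives $|\lambda|^2|v|^2=|v|^2+|v^*k_\times|^2$. If $v^*k_\times=0$, the stable state matrix of (\ref{lossless}) has an eigenvalue of modulus one. If $v^*k_\times\ne0$, then $|\lambda|>1$, and passing to transfer functions shows that $f_1$ and $f_2$ both vanish at $1/\lambda$. Both are impossible.

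\emph{Step 2: frames.} A frame has $n+m$ steps, where $1\le m\le L$. At its first time $t$ the encoder chooses $\mathbf Z=(Z_t,\ldots,Z_{t+n})$. At the later times $s>t+n$ of the frame it sets $Z_s=Z'_{s-1}$. By (\ref{cross}), the vector $(\theta_{t+n},Z_{t+n})$ is a linear function of the outputs plus
\[
\xi=(A_\times^n\theta_t,0)+\mathcal C\mathbf Z ,
\]
where $\mathcal C$ is a fixed invertible matrix. Let $A$ be the transpose of the leading $(n+1)\times(n+1)$ block of $\mathcal U$. Then $\|A\|\le1$. Also $|\det A|=e^{-C}$, because complementary minors of an orthogonal matrix have equal modulus. Running (\ref{lossless}) backward, the receiver learns $\xi$ at the end of the frame up to the error $A^m\psi$, where $\psi=(\theta_{t+n+m},Z'_{t+n+m-1})$.

Use the left singular vectors of $A^m$ as coordinate axes, with singular values $s_j\le1$. Cut the torus $(\mathbb R/L^{-1}\mathbb Z)^{n+1}$ into equal boxes. The number of intervals on axis $j$ is the largest power of two not exceeding $\max\{1,1/(s_jL^3)\}$. The number $N_b$ of boxes satisfies
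\begin{equation}
mC-K\log L\le\log N_b\le(mC-3\log L)^+. \label{boxes}
\end{equation}
The frame carries $\log_2N_b$ \emph{fast bits}, which select a box. A uniform random \emph{seed} selects an offset in the box, so the resulting point is uniform on the torus.

If $\mathbf Z$ is standard normal, Poisson summation shows that, for every $\theta_t$, the law of $\xi$ modulo $L^{-1}$ is within $Ke^{-L^2/K}\le\eps^2$ of uniform in total variation. By maximal coupling, we can thus define $\mathbf Z$ as a function of $\theta_t$, the fast bits and the seed, with two properties. For each $\theta_t$, it is exactly standard normal when the bits and the seed are uniform. And $\xi$ is congruent to the selected point with probability at least $1-\eps^2$.

\emph{Step 3: superblocks.} A superblock consists of $N$ frames, of total length $N'=N(n+m)$, followed by a reset. In the reset the encoder sets $Z=0$ for $n_0$ steps. It then uses $n$ steps to cancel the term $A_\times^n\theta$ produced by (\ref{cross}). The state $\theta_*$ at the start of the next superblock is then a function of the outputs, known to the receiver.

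An evenly spaced fraction $\eps/2$ of the bits is discarded and guessed at once. The fast bits of a frame are taken from the other bits that arrived in the $n+m$ steps before it. There are enough by (\ref{boxes}); the very first frame uses dummy bits. All remaining bits that arrive during a superblock form the \emph{slow message} of the next one. For each superblock and each value of its slow message, $Y_0$ contains $N$ independent seeds, and the encoder uses those of the true value. A superblock has at most $e^{N'C(1-\eps/2)+K}$ pairs of slow message and fast bits.

Averaged over $Y_0$, the vectors $\mathbf Z$ are independent standard normal vectors, independent of $W$. So all signals are centered and jointly Gaussian. Their variances are uniformly bounded. Indeed, a bound $\mathrm{Cov}\,\theta\preceq\Lambda I$ with $\Lambda\ge1$ is preserved during the frames by orthogonality. A reset replaces $\Lambda$ by at most $K(1+\rho^{n_0}\Lambda)$ with $\rho<1$, so a fixed $\Lambda$ is preserved if $n_0$ is a large constant.

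The $N'$ outputs $\mathbf J$ of the frames are the image of $\theta_*$, the vectors $\mathbf Z$ and the noise under a matrix with orthonormal rows. Hence $\E|\mathbf J|^2\le N'+K$. By (\ref{power}), the power is at most $\kappa+K/N$.

\emph{Step 4: decoding the slow message.} Let $P(\mathbf J)$ be the Gaussian density of $\mathbf J$ given $\theta_*$. Its entropy does not depend on $\theta_*$, so we may compute it as if $\theta_*$ were standard normal. Then $\mathbf J$ is standard normal. It depends on $\theta_*$ only through the first $n$ outputs and the vector $(\theta_{t+n},Z_{t+n})$ of the first frame. Since $\mathcal C$ is invertible, these variables and $\theta_*$ have a fixed nondegenerate joint Gaussian law. Thus $I(\theta_*;\mathbf J)\le K$, and $P$ has entropy at least $\frac{N'}2\log2\pi e-K$.

For any pair of slow message and fast bits, the receiver can reconstruct the noise $\tilde W$ that would explain $\mathbf J$. So it can compute the likelihood ratio $\prod_te^C\phi(\tilde W_t)/P(\mathbf J)$, where $\phi$ is the standard normal density. It outputs the slow message of a pair whose ratio exceeds $e^{N'C(1-\eps/4)}$.

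For the true pair, the logarithm of the ratio has mean at least $N'C-K$. Up to a constant it is half the difference of two $\chi^2_{N'}$ variables, so its variance is at most $2N'$. For a wrong slow message the seeds are independent of $(\theta_*,\mathbf J)$. The ratio, averaged over these seeds and over uniform fast bits, is therefore one. By Markov's inequality and the union bound, some pair with a wrong slow message passes with probability at most $e^{-N'C\eps/4+K}$. Together with Chebyshev's inequality for the true pair, this shows that the error probability tends to zero as $N\to\infty$. Fix $N$ so that it is at most $\eps^2$ and $K/N\le\eps$.

\emph{Step 5: decoding the fast bits.} With probability at least $1-\eps^2$ we have $|\psi|\le L$, and then the receiver's error on axis $j$ is at most $s_jL$. On each axis that has been cut, the boxes have side at least $s_jL^2$. The fast bits are released at the end of the frame if, on each such axis, the estimate is farther than $s_jL$ from all faces. As the selected point is uniform, this happens with probability at least $1-K/L$. Otherwise the receiver waits for the slow message, which reveals the seed, subtracts the offset, and rounds.

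All delays are bounded, and the error rate is at most $\eps/2+K\eps^2$. So this is an $\eps$-code. By (\ref{boxes}), all but a fraction $K\log L/m$ of the bits have delay at most $2(n+m)$. Take $m=\max\{1,\lfloor d/2\rfloor-n-1\}$; for bounded $d$ the stated inequality is trivial. The last assertion follows with $d=\sqrt L$.
\end{proof}

\begin{remark}\label{rem:cap}
The proofs confirm that (\ref{var}) is the feedback capacity of (\ref{channel}), also with unstable poles or zeros. The converse is (\ref{gap}) for $\kappa<\kappa_0$. For $\kappa>\kappa_0$ it is (\ref{MI}) together with the bound $\nu\langle\E J_t^2\rangle\le\langle\E X_t^2\rangle+\|H\|_2^2$, obtained as in (\ref{power}). The codes above give the direct part, and continuity covers $\kappa=\kappa_0$.
\end{remark}

\section{Conclusion}

For AGN channels driven by ARMA noise with known initial state and no pole on the unit circle, the innovations part of the optimal input decides how quickly a stream can be delivered near capacity. Below the threshold $\kappa_0$ it vanishes, and the growth rates of the optimal SK scheme determine the limiting delay distribution and the least mean delay. For first-order noise in this regime, the error exponent at capacity is $2C/3$. Above $\kappa_0$, with shared randomness, any fixed fraction less than one of the bits needs only doubly logarithmic delay.

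Three questions are not settled here. The deadline bounds do not match when $r_1<r_k$. In Theorem~\ref{thm:flex} the remaining bits wait a long time, so the least mean delay and deadline above $\kappa_0$ are not determined. Finally, the delay at the single power $\kappa=\kappa_0$ is not treated.

\end{document}
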